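\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\cA}{{\cal A}}
\renewcommand{\Re}{{\rm Re}\,}
\renewcommand{\Im}{{\rm Im}\,}

\begin{document}

\begin{center}
{\Large\bf Phases and universality classes of unitary matrix models\\[2mm] with an arbitrary bounded spectrum of quark masses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf ABSTRACT}
\medskip

We solve the Gross-Witten-Wadia model deformed by fermion determinants with an arbitrary bounded distribution of masses. As a function of the inverse 't~Hooft coupling, the planar free energy is twice continuously differentiable and has at most two singular points. Except in the case where the two transitions collide, we determine their order for every spectrum. A transition is third-order if and only if the inverse cube of the relevant masses is integrable, and every real order above three occurs. With the same exception, we find the double-scaling limit of the Wilson loop, in general along subsequences of $N$. It is the logarithmic derivative of a Fredholm determinant fixed by the light quarks. These determinants form an infinite-dimensional family, which contains the Tracy-Widom distribution and a continuum of laws with power-law tails.

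\section{Introduction}

Unitary matrix models are among the few gauge systems whose large $N$ phase transitions can be followed exactly. The basic example is the Gross-Witten-Wadia (GWW) model \cite{GW,Wadia}. Russo and Tierz \cite{RT} deformed it by the insertion $\det(2\pm(U+U^\dagger))^{N\tau}$, which imitates massless quarks with Veneziano parameter $\tau$. The upper sign defines model A and the lower sign model B. Russo \cite{Russo} solved both phases and showed that model B has a third-order transition from one cut to two cuts at the 't~Hooft coupling
\be\label{lcr}
\lambda_{\rm cr}=\frac{4}{\tau^2}\left(1+\tau-\sqrt{1+2\tau}\right),
\ee
while model A has only a crossover for $\lambda>0$.

Here we allow quarks of both types, with any masses. The potential is
\be\label{pot}
V(x)=-2yx-\int\ln(m^2+2+2x)\,d\tau_A(m)-\int\ln(m^2+2-2x)\,d\tau_B(m),
\ee
where $x=\cos\alpha$ for an eigenvalue $e^{i\alpha}$, and $y=1/\lambda$ is any real number. The spectra $\tau_A,\tau_B$ are finite nonnegative measures with compact support in $[0,\infty)$. A quark flavor is an atom of weight $1/N$. As in \cite{Russo}, non-integer numbers of flavors are allowed. Model A is $(\tau_A,\tau_B)=(\tau\delta_0,0)$ and model B is $(0,\tau\delta_0)$. The phase diagram is governed by the number
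\be\label{kappa}
\kappa=\int\left(\frac{m^2+2}{m\sqrt{m^2+4}}-1\right)d(\tau_A+\tau_B)\ \in[0,\infty].
\ee

Gaps in the eigenvalue distribution can only open at $\alpha=\pi$ and $\alpha=0$. The two cases are exchanged by $U\to-U$, $y\to-y$, $A\leftrightarrow B$, so we describe the first. We prove the following.
\begin{itemize}
\item The gap at $\pi$ opens at a finite value $y_\pi$ if and only if $\int d\tau_A/m<\infty$. Otherwise it is always open, as in model A. The transition goes from no gap to one cut if $\kappa<1$, and from one cut to two cuts if $\kappa>1$ (Theorem 1).
\item No transition in $y$ is first- or second-order. For $\kappa\ne1$, the transition at $y_\pi$ is third-order if and only if $\int d\tau_A/m^3<\infty$. It has order $2\gamma/(\gamma-1)$, where $1<\gamma<3$, if and only if $\tau_A([0,m])\asymp m^\gamma$ for small $m$ (Theorem 2). The symbol $\asymp$ means that the ratio stays between two positive constants.
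\item For $\kappa\neq1$, the rounding of the transition at finite $N$ is described, along subsequences, by a Fredholm determinant $F_\chi$, where $\chi$ is the rescaled critical density near $\pi$. We determine exactly which $\chi$ occur when $\tau_A$ may depend on $N$ (Theorem 3). For a fixed spectrum with $\tau_A([0,m])\sim cm^\gamma$ no subsequence is needed, and the Airy function of the Tracy-Widom law is replaced by $\frac1\pi\int_0^\infty\cos(xu+u^\gamma/\gamma)\,du$.
\end{itemize}

The closest earlier work is that of Santilli and Tierz \cite{ST}, who found the phase diagram for a single nonzero mass, with fermions or bosons (see also \cite{PL}). They report that transitions between one-cut and two-cut phases are second-order. For fermions Theorem 2 corrects this: these transitions are third-order, like the massless one of \cite{Russo}. We do not treat bosons. Third-order behavior is also known for log-gases pushed by hard walls \cite{CFLV} and for merging cuts in Hermitian models with polynomial potentials \cite{MOR}. Orders above three were found in models with double-trace interactions \cite{NPS}.

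At finite $N$, the Tracy-Widom law \cite{TW} governs the GWW transition \cite{BDJ} and the splitting of the cut in the quartic Hermitian model \cite{BI}. Fine-tuned polynomial actions \cite{PS} lead to higher Airy functions, with $\gamma=5,7,\dots$, and to orders between two and three \cite{BBW,KZ}. Kernels built from rational functions or infinite products, as ours are for discrete spectra, appear in last-passage percolation \cite{BP,Joh}. The classes with $\gamma<3$ found here arise because light quarks make the potential non-analytic exactly where the gap opens.

Section 2 derives the eigenvalue density and the phase diagram. Section 3 computes the Wilson loop and the order of the transitions. Section 4 is devoted to the double-scaling limit, and section 5 to the $\beta$ function.

\section{The unitary matrix model}

The partition function and the Wilson loop are
\be
Z_N=\int dU\,e^{-N\Tr\,V\left(\frac{U+U^\dagger}{2}\right)},\qquad
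W_N=\frac1N\langle\Tr\,U\rangle=\frac{1}{2N^2}\,\partial_y\ln Z_N .
\ee
We use the standard description of the planar limit \cite{HP,SaT}. The limit $f(y)=\lim N^{-2}\ln Z_N$ is minus the minimum of the logarithmic energy in the field $V$, and the minimizer is unique, hence even in $\alpha$. Its image $\mu$ under $x=\cos\alpha$ is characterized by
\be\label{EL}
V(x)-\int\ln|x-x'|\,d\mu(x')\ge\ell\quad\hbox{on }[-1,1],\quad\hbox{with equality on }{\rm supp}\,\mu,
\ee
for some constant $\ell$.\footnote{If $V(1)$ or $V(-1)$ is infinite, the upper bound on $Z_N$ follows by truncating $V$ at a large height, which does not affect \eqref{EL}. The lower bound follows from Jensen's inequality, because the density in $\alpha$ found below is bounded.}
We call $f$ the planar free energy. Its sign is opposite to that in \cite{Russo}.

\subsection{Eigenvalue distribution}

Write $\int d\tau$ for the sum of the integrals over both types, and let $\eta=+1$ for type A and $\eta=-1$ for type B. For $-1\le a<b\le1$ put
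\be
L(x)=m^2+2+2\eta x,\qquad p=\sqrt{L(a)},\qquad q=\sqrt{L(b)},\qquad r=\frac{b-a}{2},
\ee
so that $q^2-p^2=4\eta r$. All phases are encoded in the function
\be
G(a,b)=-\ln(b-a)-2\int\ln(p+q)\,d\tau .
\ee
Up to a sign and a constant, $G-y(a+b)$ is the Mhaskar-Saff functional of the interval $[a,b]$ \cite{SaT}. Differentiation gives
\be\label{Ga}
G_a=\frac1{2r}-\int\frac{2\eta\,d\tau}{p(p+q)},\qquad G_b=-\frac1{2r}-\int\frac{2\eta\,d\tau}{q(p+q)},
\ee
\be\label{Gaa}
G_{aa}=\frac1{4r^2}+\int\frac{2(2p+q)}{p^3(p+q)^2}\,d\tau,\qquad
G_{bb}=\frac1{4r^2}+\int\frac{2(2q+p)}{q^3(p+q)^2}\,d\tau,
\ee
\be\label{M}
G_b-G_a=\frac{M-1}{r},\qquad G_{ab}=\frac{M-1}{4r^2},\qquad M(a,b)\equiv\int\frac{(q-p)^2}{2pq}\,d\tau .
\ee
The integrand of $M$ increases as the interval grows, and $M(-1,1)=\kappa$.

The function $G-y(a+b)$ is continuous and tends to $+\infty$ as $r\to0$, so it has a minimum. At the minimum,
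\be\label{KKT}
G_a\ge y,\ \hbox{ with equality if }a>-1;\qquad G_b\le y,\ \hbox{ with equality if }b<1 .
\ee
By \eqref{Ga}, $a=-1$ is possible only if $\int d\tau_A/m<\infty$, and $b=1$ only if $\int d\tau_B/m<\infty$.

We claim that for any solution of \eqref{KKT} the equilibrium measure is
\be\label{dens}
d\mu=\frac{n(x)\,dx}{\pi\sqrt{(x-a)(b-x)}},\qquad n(x)=1+y(2x-a-b)+\int\left(1-\frac{pq}{L(x)}\right)d\tau .
\ee
Let $D(x)=\sqrt{(x-a)(x-b)}\sim x$. In the arcsine law on $[a,b]$, the averages over $x'$ of $1/(x-x')$ and $1/L(x')$ are $1/D(x)$ and $1/(pq)$. Hence $\mu$ has mass one, and partial fractions give
\be\label{res}
\int\frac{d\mu(x')}{x-x'}=V'(x)+\frac{n(x)}{D(x)},\qquad |\Re x|<1,\quad x\notin[a,b].
\ee
Taking boundary values yields the equality in \eqref{EL}. This much holds whether or not $\mu$ is positive.

Next, \eqref{Ga} shows that $n(a)=2r(G_a-y)$ and $n(b)=2r(y-G_b)$. Subtracting the linear interpolation between these values, we find
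\be\label{npos}
n(x)=(G_a-y)(b-x)+(y-G_b)(x-a)+(x-a)(b-x)k(x),\qquad k(x)=\int\frac{4\,d\tau}{pq\,L(x)} .
\ee
By \eqref{KKT}, $n\ge0$ on $[a,b]$. The function $n$ is concave on $(-1,1)$ and not identically zero, so it is positive on $(a,b)$. If $b<1$ then $n(b)=0$, and concavity shows that this zero is simple and that $n<0$ on $(b,1)$. The same holds at $a$ if $a>-1$. By \eqref{res}, the left side of \eqref{EL} therefore increases strictly as $x$ moves away from $[a,b]$. This proves the claim.

Since the equilibrium measure is unique, \eqref{KKT} has exactly one solution $(a,b)$. Being the unique minimum of $G-y(a+b)$, it is continuous in $y$.

\subsection{The phase diagram}

There is a gap at $\alpha=\pi$ when $a>-1$, and a gap at $\alpha=0$ when $b<1$. Suppose that $\int d\tau_A/m<\infty$, and let $b_0(y)$ minimize the strictly convex function $G(-1,b)-yb$ on $(-1,1]$. It is continuous and nondecreasing in $y$. By \eqref{KKT}, $a=-1$ exactly when $G_a(-1,b_0)\ge y$.

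If $b_0<1$, then $y=G_b$, and by \eqref{M} this condition reads $M(-1,b_0)\le1$. If $b_0=1$, that is if $y\ge G_b(-1,1)$, it reads $y\le G_a(-1,1)=G_b(-1,1)+1-\kappa$. Thus $a=-1$ exactly for $y\le y_\pi$, where
\be\label{ypi}
y_\pi=G_a(-1,b_*),\qquad
\begin{cases} b_*=1, & \kappa\le1,\\ M(-1,b_*)=1, & \kappa>1 .\end{cases}
\ee
In the second case $b_*\in(-1,1)$ exists and is unique, because $M(-1,b)$ increases strictly and continuously from $0$ to $\kappa$. If $\int d\tau_A/m=\infty$ we set $y_\pi=-\infty$.

By symmetry, $b=1$ exactly for $y\ge y_0$, where $y_0=+\infty$ if and only if $\int d\tau_B/m=\infty$. For $\kappa\le1$ we have $y_0=G_b(-1,1)$. For $\kappa>1$ we have $y_\pi<y_0$, since $b_*<1$. We have proved the following.

\begin{theorem}
The eigenvalue distribution is given by \eqref{KKT} and \eqref{dens}. It has a gap at $\pi$ exactly for $y>y_\pi$, a gap at $0$ exactly for $y<y_0$, and no other gap. The value $y_\pi$ is finite if and only if $\int d\tau_A/m<\infty$, and $y_0$ is finite if and only if $\int d\tau_B/m<\infty$. If $\kappa\le1$, then $y_\pi-y_0=1-\kappa$ and the distribution is ungapped on $[y_0,y_\pi]$. If $\kappa>1$, then $y_\pi<y_0$ and there are two cuts on $(y_\pi,y_0)$. For all other $y$ there is one cut.
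\end{theorem}

For model B, \eqref{ypi} gives $y_\pi=(1+\sqrt{1+2\tau})^2/8$, which is \eqref{lcr}. For a single mass, $\kappa=1$ is the multicritical point of \cite{ST}.

\section{Critical behavior of the free energy and the Wilson loop}

\subsection{The Wilson loop}

The first moment of \eqref{dens} is
\be\label{W}
W=\frac{a+b}{2}+yr^2+\frac14\int\eta\,(q-p)^2\,d\tau .
\ee
It is continuous in $y$. The variational formula for $f$ then gives $f'=2W$, and $W_N\to W$ by convexity.

Away from $y_0$ and $y_\pi$, each endpoint is either fixed or solves its equation in \eqref{KKT}. When both are free, $G_a=G_b$, so $G_{ab}=0$ by \eqref{M}. By the implicit function theorem, the free endpoints are analytic in $y$ in every phase, with
\be\label{flow}
a'=\frac1{G_{aa}}\quad(a>-1),\qquad b'=\frac1{G_{bb}}\quad(b<1).
\ee
The partial derivatives of \eqref{W} with respect to $a$ and $b$ are $n(a)/2$ and $n(b)/2$, which vanish at a free endpoint. Therefore
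\be\label{Wp}
\frac{dW}{dy}=r^2,\qquad f''=2r^2,\qquad f'''=2r\,(b'-a').
\ee
Since $r$ is continuous, the first two formulas hold at the transition points as well.

\subsection{The order of the transition}

Assume that $y_\pi$ is finite and $\kappa\ne1$. Near $y_\pi$ the function $b_0(y)$ is analytic: it equals $1$ if $\kappa<1$, and it solves $G_b(-1,b_0)=y$ if $\kappa>1$. Let $\mu_0$, $W_0$ and $r_0$ be given by the formulas above with $(a,b)=(-1,b_0)$, and let $f_0$ be the analytic continuation of $f$ from $y<y_\pi$. Then $f_0'=2W_0$ and $f_0''=2r_0^2$. For $y>y_\pi$, $\mu_0$ is a signed measure.

Take $\delta=y-y_\pi>0$ small and put $\varepsilon=1+a$. By \eqref{Gaa},
\be\label{Gest}
G_{aa}\asymp1+\int(m^2+2\varepsilon)^{-3/2}\,d\tau_A .
\ee
As $\delta\to0$, $G_{aa}$ tends to $G_{aa}(-1,b_*)\in(0,\infty]$. This follows from dominated convergence if $\int d\tau_A/m^3<\infty$, and from \eqref{Gest} otherwise. By \eqref{flow}, $b'$ is continuous at $y_\pi$. Hence
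\be\label{jump}
f'''(y_\pi+0)-f'''(y_\pi-0)=-\frac{1+b_*}{G_{aa}(-1,b_*)} .
\ee

To find the singularity when this jump vanishes, integrate $d\delta=G_{aa}\,d\varepsilon$ using \eqref{Gest}:
\be\label{psi}
\delta\asymp\varepsilon+\int\left(\frac1m-\frac1{\sqrt{m^2+2\varepsilon}}\right)d\tau_A\asymp\psi(\sqrt\varepsilon),\qquad
\psi(t)\equiv t^2+\int\frac{t^2\,d\tau_A}{m(m^2+t^2)} .
\ee
We also have $b-b_0=o(\varepsilon)$. This is trivial for $\kappa<1$. For $\kappa>1$ it follows from $G_b(a,b)=y=G_b(-1,b_0)$, because $G_{bb}\ge1/4$, while $G_{ab}$ is continuous at $(-1,b_*)$ and vanishes there. Consequently
\be\label{sing}
f_0''-f''=2(r_0^2-r^2)=2r\varepsilon\,(1+o(1)).
\ee

Let $1<\gamma<3$. Since $\varepsilon$ increases with $\delta$, \eqref{sing} gives $c\,\delta^2\varepsilon(\delta/2)\le f_0-f\le C\delta^2\varepsilon(\delta)$. So $f_0-f\asymp\delta^{2\gamma/(\gamma-1)}$ is equivalent to $\varepsilon\asymp\delta^{2/(\gamma-1)}$, and by \eqref{psi} to $\psi(t)\asymp t^{\gamma-1}$.

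The last condition is equivalent to $\tau_A([0,t])\asymp t^\gamma$. Indeed, $\psi(t)\ge\tau_A([0,t])/(2t)$, so either condition implies $\tau_A([0,t])\le Ct^\gamma$. Given this bound, for $0<\theta\le1$ the masses $m\le\theta t$ and $m\ge t/\theta$ contribute at most $C'(\theta^{\gamma-1}+\theta^{3-\gamma})t^{\gamma-1}$ to $\psi(t)$. The others contribute at most $\tau_A([0,t/\theta])/(\theta t)$. Taking $\theta=1$ gives the upper bound on $\psi$. Taking $\theta$ small turns a lower bound on $\psi$ into one on $\tau_A$. We collect these results.

\begin{theorem}
The free energy is $C^2$ on $\mathbb R$, with $f''=2r^2$, and it is analytic except possibly at $y_0$ and $y_\pi$. Suppose that $y_\pi$ is finite and $\kappa\ne1$. Then $f$ is not analytic at $y_\pi$, and its singular part is given by \eqref{psi} and \eqref{sing}. In particular:

(i) The jump of $f'''$ is \eqref{jump}. It is nonzero if and only if $\int d\tau_A/m^3<\infty$.

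(ii) For $1<\gamma<3$, one has $f_0-f\asymp(y-y_\pi)^{2\gamma/(\gamma-1)}$ as $y\downarrow y_\pi$ if and only if $\tau_A([0,m])\asymp m^\gamma$ as $m\downarrow0$.

The mirror statements hold at $y_0$, with $\tau_B$ in place of $\tau_A$.
\end{theorem}

The exponent in (ii) takes every value in $(3,\infty)$. Infinite order occurs too: for $d\tau_A=dm/\ln^2m$ on $(0,\frac12)$, \eqref{psi} gives $-\ln(f_0-f)\asymp1/\delta$.

With finitely many masses and $\kappa\neq 1$, every transition is third-order. This includes the fermionic model of \cite{ST}. In model B one has $G_{aa}=y_\pi/2$ and $r=\sqrt{1+2\tau}/(2y_\pi)$ at the transition. The discontinuity of $d^2W/d\lambda^2$ thus has size $y_\pi^2\sqrt{1+2\tau}$, in agreement with \cite{Russo}.

\section{The double-scaling limit}

To include integer numbers of flavors, we now let the type A spectrum depend on $N$. Throughout this section we assume the following.
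\begin{quote}
(H) The spectrum $\tau_B$ is fixed. The spectra $\tau_A^N$ are supported in a fixed bounded interval. The measures $d\tau_A^N/m$ and $d\tau_A/m$ are finite, and $d\tau_A^N/m\to d\tau_A/m$ weakly. The pair $(\tau_A,\tau_B)$ has $\kappa\ne1$.
\end{quote}
Any fixed spectrum with $y_\pi$ finite and $\kappa\ne1$ satisfies (H). The planar quantities $y_\pi$, $b_0$, $\mu_0$, $W_0$, $f_0$ are now computed with $\tau_A^N$. By \eqref{ypi}, the critical values $b_*$ and $y_\pi$ converge to those of the limiting spectrum.

\subsection{The scaling functions}

By \eqref{npos}, the density in $\alpha$ corresponding to $\mu_0$ is
\be\label{rho0}
2\pi\rho_0(\alpha)=\sqrt{(1-x)(b-x)}\left[G_a-y+(1+x)\left(k(x)+\frac{y-G_b}{b-x}\right)\right],
\ee
with $(a,b)=(-1,b_0)$. At $y=y_\pi$ this gives $2\pi\rho_0(\pi+u)=\Psi_N(u)(1+O(u^2))$, where
\be\label{Psi}
\Psi_N(u)=\sqrt r\,u^2\left[\frac{y-G_b}{2r}+\int\frac{4\,d\tau_B}{p^3q}+\int\frac{4\,d\tau_A^N}{mq\,(m^2+u^2)}\right]_{y=y_\pi}.
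\ee
Here $y_\pi-G_b=\max(1-\kappa,0)$. By (H), $\Psi_N$ converges pointwise to an increasing function $\Psi$ with $\Psi(0+)=0$ and $\Psi(u)>0$ for $u>0$.

We call a function $\chi$ a \emph{profile} if
\be\label{prof}
\chi(u)=\int_{[0,\infty]}K_m(u)\,d\omega(m),\qquad K_m(u)=\frac{(1+m^2)u^2}{m^2+u^2},\qquad K_\infty(u)=u^2,
\ee
for a finite positive measure $\omega\neq0$. A profile is nondecreasing for $u>0$, and it extends to an even analytic function off the imaginary axis. All rescalings of $\Psi_N$ are profiles. For $u>0$ and $0\le\varphi\le\pi/6$,
\be\label{sector}
|K_m(ue^{i\varphi})|\le2K_m(u),\qquad \Im\big(e^{i\varphi}K_m(ue^{i\varphi})\big)\ge K_m(u)\sin\varphi .
\ee
For the second inequality put $v=u^2/m^2$. Its left side equals $(1+m^2)(v\sin3\varphi+v^2\sin\varphi)/|1+ve^{2i\varphi}|^2$, and $\sin3\varphi\ge\sin\varphi$.

Let $\Sigma_+$ be the union of the rays $\arg\zeta=5\pi/6$ and $\arg\zeta=\pi/6$, and let $\Sigma_-$ be its complex conjugate. Both are oriented from left to right. For $x,s>-\chi(\infty)$ define
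\be\label{Fchi}
X(\zeta)=\int_0^\zeta\chi,\qquad \cA(x)=\frac1{2\pi}\int_{\Sigma_+}e^{ix\zeta+iX(\zeta)}\,d\zeta,\qquad F_\chi(s)=\det(1-\cA_s^2),
\ee
where $\cA_s$ is the operator on $L^2(0,\infty)$ with kernel $\cA(x+x'+s)$. We show in \S4.2 that $F_\chi$ is well defined and positive. If $\chi$ is unbounded, there is no restriction on $s$.

\begin{theorem}
Assume {\rm (H)}. Suppose that $t_N\downarrow0$ and that $\chi_N(u)\equiv Nt_N\Psi_N(t_Nu)$ converges for all $u>0$ to a finite function $\chi\not\equiv0$. Then $\chi$ is a profile. Put
\be
y=y_\pi-\frac{s}{2\sqrt r\,Nt_N},\qquad r=\frac{1+b_*}{2}.
\ee
Uniformly for $s$ in compact subsets of $(-\chi(\infty),\infty)$,
\be\label{mainW}
W_N(y)=W_0(y)-\frac{\sqrt r\,t_N}{N}\left(\frac{F_\chi'(s)}{F_\chi(s)}+o(1)\right),
\ee
\be\label{mainZ}
\frac{Z_N(y)\,e^{-N^2f_0(y)}}{Z_N(y_\pi)\,e^{-N^2f_0(y_\pi)}}\ \longrightarrow\ \frac{F_\chi(s)}{F_\chi(0)} .
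\ee
The same holds along subsequences of $N$, and $t_N\to0$ need not be monotone. If $t_N$ is defined by $\chi_N(1)=1$, every subsequence has a further subsequence satisfying the hypothesis. Conversely, every profile arises from some spectra obeying {\rm (H)}.
\end{theorem}

We first prove the statements about profiles. The measure representing $\chi_N$ has mass $\chi_N(1)$, and $[0,\infty]$ is compact. Hence, if $\chi_N(1)$ converges to a positive number, every subsequence has a further subsequence on which $\chi_N$ converges to a profile, at every point off the imaginary axis. The equation $\chi_N(1)=1$ has a unique solution $t_N$, which tends to zero because $\Psi>0$. In all cases $\Psi_N(t_N)\to0$, so
\be\label{Nt}
Nt_N\to\infty,\qquad y-y_\pi\to0 .
\ee

To realize a given $\omega$, take model B as the limiting spectrum, so that $\Psi(u)=cu^2$. Choose $t_N$ with $cNt_N^3\to\omega(\{\infty\})$ and $Nt_N\to\infty$. Approximate the restriction of $\omega$ to $[0,\infty)$ weakly by measures $\omega_N$ on $(0,m_N]$, where $m_N\to\infty$ slowly enough. Let $\tau_A^N$ be the image of $m(1+m^2)\,d\omega_N/(2N)$ under $m\mapsto t_Nm$. Then $\int d\tau^N_A/m\to0$, and \eqref{Psi} gives $\chi_N\to\chi$.

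Formula \eqref{mainZ} follows by integrating \eqref{mainW}, which is proved in the next two subsections.

\subsection{The model problem}

Let $\vartheta=s\zeta+X(\zeta)$. By \eqref{sector},
\be\label{decay}
\Im\vartheta(ue^{i\varphi})\ge\sin\varphi\int_0^u(s+\chi),\qquad 0\le\varphi\le\pi/6 .
\ee
The other sectors follow because $\vartheta$ is odd and real on $\mathbb R$. Thus $e^{\pm i\vartheta}$ decays exponentially on $\Sigma_\pm$, and $\cA$ is real. For $x>0$ we have $\int_{\Sigma_+}e^{ix\zeta}d\zeta=0$, and $|e^{i\vartheta}-1|\le C|\zeta|$ on $\Sigma_+$. It follows that $\cA(x)=O(x^{-2})$ as $x\to\infty$. So $\cA_s$ is self-adjoint and Hilbert-Schmidt.

We claim that $\|\cA_s\|<1$. Let $\hat h(\zeta)=\int e^{ix\zeta}h(x)dx$. The operator
\[
({\cal U}h)(x)=\frac1{2\pi}\int_{\mathbb R}e^{i\vartheta+ix\zeta}\,\hat h(\zeta)\,d\zeta
\]
is unitary on $L^2(\mathbb R)$. For $h\in C_c^\infty(0,\infty)$ and $x>-s-\chi(\infty)$, \eqref{decay} allows us to rotate the contour to $\Sigma_+$. The rotated formula extends to all $h\in L^2(0,\infty)$, since $|\hat h(\zeta)|\le\|h\|\,|\zeta|^{-1/2}$ on $\Sigma_+$. It shows that ${\cal U}h$ is real analytic for $x>-s-\chi(\infty)$ and equals $\cA_sh$ for $x>0$. In particular $\|\cA_s\|\le1$. If $\cA_sh=\pm h$, unitarity forces ${\cal U}h=0$ for $x<0$, and analyticity gives $h=0$. Since $\cA_s$ is compact, the claim follows.

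Thus $F_\chi(s)>0$. With $\mathsf a(x)=\cA(x+s)$ one has $\partial_s\cA_s^2=-\mathsf a\otimes\mathsf a$, so
\be\label{H}
H(s)\equiv\frac{F_\chi'(s)}{F_\chi(s)}=\int_0^\infty\mathsf a\,\mathsf v\,dx,\qquad \mathsf v=(1-\cA_s^2)^{-1}\mathsf a .
\ee

We now express $H$ through a Riemann-Hilbert problem, as in inverse scattering theory. Let $E_{ij}$ be the $2\times2$ matrix units, $\sigma_j$ the Pauli matrices, and $J=i\sigma_2$. For a jump matrix $I+w$, put $C_wh=C_-(hw)$, where $C_-$ is the boundary value of the Cauchy integral from the right. If $1-C_w$ is invertible on $L^2$, the solution of $\Phi_+=\Phi_-(I+w)$, $\Phi=I+\Phi_1/\zeta+\dots$, has
\be\label{Phi1}
\Phi_1=-\frac1{2\pi i}\int\Phi_-\,w\,d\zeta,\qquad \Phi_-=I+(1-C_w)^{-1}C_-w .
\ee
By the Neumann series, invertibility persists and $\Phi_1$ varies continuously under perturbations of $w$ that are small in $L^1\cap L^\infty$. Our model problem is
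\be\label{w}
w=e^{i\vartheta}E_{21}\ \hbox{ on }\Sigma_+,\qquad w=-e^{-i\vartheta}E_{12}\ \hbox{ on }\Sigma_- .
\ee

Define operators between $L^2(0,\infty)$ and $L^2(\Sigma_\pm)$ by
\[
({\cal L}_\pm h)(\zeta)=\int_0^\infty e^{\pm ix\zeta}h(x)\,dx,\qquad
({\cal B}_\pm h)(x)=\frac1{2\pi}\int_{\Sigma_\pm}e^{\pm i(\vartheta+x\zeta)}h(\zeta)\,d\zeta .
\]
They are bounded, because the Laplace transform is bounded on $L^2(0,\infty)$. They satisfy ${\cal B}_\pm{\cal L}_\pm=\cA_s$ and ${\cal B}_\pm1=\mathsf a$. For a row vector $h=(h_1,h_2)$, $C_wh$ depends only on $h_1|_{\Sigma_-}$ and $h_2|_{\Sigma_+}$. For $\zeta\in\Sigma_+$ and $\zeta'\in\Sigma_-$ we have $i/(\zeta-\zeta')=\int_0^\infty e^{ix(\zeta-\zeta')}dx$. Hence $C_w$ acts on these two components as
\[
(h_1,h_2)\mapsto(-{\cal L}_-{\cal B}_+h_2,\ -{\cal L}_+{\cal B}_-h_1).
\]
Since $1-\cA_s^2$ is invertible, so is $1-{\cal L}_-{\cal B}_+{\cal L}_+{\cal B}_-$, and so is $1-C_w$.

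The first row of $\Phi_-$ satisfies ${\cal B}_-h_1=\mathsf v$ and $h_2=-{\cal L}_+\mathsf v$. The second satisfies ${\cal B}_+h_2=\mathsf v$ and $h_1=-{\cal L}_-\mathsf v$. By \eqref{Phi1}, the corresponding row of $\Phi_1$ is $i({\cal B}_+h_2,-{\cal B}_-h_1)$ evaluated at $x=0$. Using \eqref{H},
\be\label{model}
\Phi_1=-i\,\big(H\sigma_3+\mathsf v(0)J\big).
\ee

\subsection{The Wilson loop at finite $N$}

We use the Deift-Zhou steepest descent method, in the form of \cite{BDJ,DKMVZ}. The idea of using a signed measure near a critical point is taken from \cite{CK}. No conformal change of variable is available at $z=-1$, and we compare the rescaled jump matrices directly instead. It is enough to consider a convergent sequence of values of $s$.

Orient the unit circle counterclockwise, and put $x=(z+z^{-1})/2$. The problem
\[
Y_+=Y_-\big(I+z^{-N}e^{-NV}E_{12}\big)\ \hbox{ on }|z|=1,\qquad Y=(I+Y_1/z+\dots)\,z^{N\sigma_3},
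\]
has a unique solution with $L^2$ boundary values, and $Y_{11}$ is the monic orthogonal polynomial of degree $N$ \cite{BDJ}. By Heine's formula $Y_{11}=\langle\det(z-U)\rangle$. Hence $(Y_1)_{11}=-NW_N$.

\subsubsection*{Normalization and lenses}

Let $b=b_0(y)=\cos\alpha_1$, and let $\Gamma$ be the arc $\alpha_1\le\alpha\le2\pi-\alpha_1$. It is the full circle if $\kappa<1$. With $\ell$ the constant in the equality \eqref{EL} for $\mu_0$, define
\[
e^{2g(z)}=2z\exp\int\ln(x-x')\,d\mu_0(x'),\qquad \phi=\int\ln(x-x')\,d\mu_0(x')-V(x)+\ell .
\]
The function $e^{g}$ is analytic off $\Gamma$, with $e^g=z-W_0+O(1/z)$ at infinity. On $\Gamma$,
\be\label{phipm}
e^{\phi_\pm}=\exp\Big(\mp2\pi i\int_{\alpha_1}^\alpha\rho_0\Big).
\ee
Put $\ell'=\ell-\ln2$. The continuous function $z^{-1}e^{g_++g_--V+\ell'}$ on $\Gamma$ has square $e^{\phi_++\phi_-}=1$. If $\kappa>1$, it equals $1$ at the endpoints, hence everywhere. If $\kappa<1$, we make it equal to $1$ by choosing the sign of $e^g$ inside the circle.

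The matrix $T=e^{N\ell'\sigma_3/2}\,Y\,e^{-N(g+\ell'/2)\sigma_3}$ therefore tends to $I$ at infinity, with
\be\label{T1}
(T_1)_{11}=N(W_0-W_N).
\ee
Its jump is $I+e^{N\phi}E_{12}$ on the gap, and on $\Gamma$ it is
\[
\begin{pmatrix}e^{-N\phi_+}&1\\0&e^{-N\phi_-}\end{pmatrix}=(I+e^{-N\phi_-}E_{21})\,J\,(I+e^{-N\phi_+}E_{21}).
\]
We open one lens around each half of $\Gamma$, so that the lenses meet at $z=-1$. They lie in the region $|\Re x|<1$, where $V$ is analytic, and $V$ is continuous up to their tips. This produces a matrix $S$ with jump $J$ on $\Gamma$ and jump $I+e^{-N\phi}E_{21}$ on the lips.

For the limiting spectrum at its critical point, $\mu_0$ is positive and
\[
\Re\phi=\int\ln|x-x'|\,d\mu_0+\int\ln|L(x)|\,d\tau+2y\,\Re x+\ell .
\]
This vanishes on $[-1,b]$ and increases strictly with $|\Im x|$. We place the lips in the region $-1<\Re x<b$, $\Im x\ne0$. In a small fixed disc $|z+1|\le d$ we take them to be the straight segments
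\be\label{zeta}
z=-1-it_N\zeta,\qquad \zeta\in\Sigma_+\cup\Sigma_-,
\ee
on which $\arg(1+x)$ is close to $\pm\pi/3$. The inner lips correspond to $\Sigma_+$.

By (H) and \eqref{Nt}, $\Re\phi$ converges to its limiting form uniformly on the lips away from their ends. So the jumps there are $I+O(e^{-cN})$. The same is true on the gap away from its ends, where $\phi$ is negative and decreasing in $x$ by \eqref{res} and the concavity of $n$.

\subsubsection*{Removing the jumps away from $z=-1$}

The jump on $\Gamma$ is solved by $P=\Delta^{\sigma_2}$, where $\Delta_+=i\Delta_-$ on $\Gamma$ and $\Delta(\infty)=1$. For $\kappa>1$ we take $\Delta^4=(z-e^{-i\alpha_1})/(z-e^{i\alpha_1})$. For $\kappa<1$ we take $\Delta=1$ outside the circle and $\Delta=i$ inside. In both cases the $1/z$ coefficient of $P$ is off-diagonal, and $\Delta_+(-1)^2=-e^{-i\alpha_1/2}$. The matrix $\Pi=P_+(-1)$ therefore satisfies
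\be\label{Pi}
\Pi J\Pi^{-1}=J,\qquad (\Pi\sigma_3\Pi^{-1})_{11}=-\cos\frac{\alpha_1}{2}=-\sqrt r+o(1).
\ee

Suppose that $\kappa>1$. Near $x=b$ the potential is analytic and $n$ has a simple zero, uniformly in $N$. So $\phi$ is $(x-b)^{3/2}$ times an analytic function that is negative at $b$. The Airy parametrix of \cite{DKMVZ} then solves the jumps exactly in fixed discs around $e^{\pm i\alpha_1}$, and equals $(I+O(1/N))P$ on their boundaries. We replace $P$ by it in these discs.

Suppose instead that $\kappa<1$. The lenses then also meet at $z=1$, where we let the lips make angles $\pi/6$ with the circle. Here $\int d\tau_B/m<\infty$. By dominated convergence, $n(x)\to n(1)\equiv c_1$ as $z\to1$ in the lenses, uniformly in $N$. Moreover $c_1\to2(1-\kappa)>0$. By \eqref{phipm}, $e^{-N\phi}=\exp\big(c_1N(z^{\pm1}-1)(1+o(1))\big)$ as $z\to1$ on the inner and outer lips respectively. Multiply $S$ on the right by $I-e^{c_1N(z-1)}E_{21}$ inside the inner lips, and by $I+z^{-1}e^{c_1N(1/z-1)}E_{21}$ outside the outer lips. Near $z=1$ the new jumps differ from $I$ by $o(1)$ in $L^\infty$ and by $O(1/N)$ in $L^1$. Elsewhere the change is exponentially small, and \eqref{T1} is unaffected.

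In either case let $R=SP^{-1}=I+R_1/z+\dots$, so that $(R_1)_{11}=N(W_0-W_N)$. Outside the disc $|z+1|\le d$, the jump of $R$ differs from $I$ by $o(1)$ in $L^\infty$ and by $O(1/N)$ in $L^1(|dz|)$. The second bound becomes $O(1/(Nt_N))=o(1)$ in $L^1(|d\zeta|)$.

\subsubsection*{The jumps near $z=-1$}

Write $z=-e^{i\xi}$. Half of $\Gamma$ carries mass $1/2$, so \eqref{phipm} gives, on the inner and outer lips,
\[
e^{-N\phi}=(-1)^Ne^{\pm i\vartheta_N},\qquad \vartheta_N=2\pi N\int_0^\xi\rho_0(\pi+\xi')\,d\xi' .
\]
We have $G_a(-1,b_0)-y=(y_\pi-y)(1+o(1))$. For $\kappa<1$ this holds with no error. For $\kappa>1$ the $y$-derivative of the left side is $G_{ab}/G_{bb}-1$, and $G_{ab}\to0$ by \eqref{M}, \eqref{ypi} and \eqref{Nt}.

On the segments \eqref{zeta}, $2(1+x)=t_N^2\zeta^2(1+O(|z+1|))$. Each remaining term of \eqref{rho0} therefore differs from the corresponding term of $\Psi_N(t_N\zeta)$ by a factor $1+O(|z+1|)+o(1)$, uniformly in the mass. Using the first bound in \eqref{sector}, we obtain
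\be\label{phase}
\frac{d\vartheta_N}{d\zeta}=s+\chi_N(\zeta)+\big(O(|z+1|)+o(1)\big)\big(|s|+\chi_N(|\zeta|)\big).
\ee
Hence $\vartheta_N\to\vartheta$ uniformly for bounded $\zeta$.

Choose $u_0$ with $s+\chi(u_0)>0$. Since $\chi_N$ is nondecreasing, there is $c>0$ such that $s+\chi_N(u)\ge c\,(1+|s|+\chi_N(u))$ for $u\ge u_0$ and large $N$. If $d$ was chosen small enough, \eqref{phase} and the second bound in \eqref{sector} then give $|e^{\pm i\vartheta_N}|\le Ce^{-c'|\zeta|}$ on the whole of the segments, uniformly in $N$.

For bounded $\zeta$, $P=\Pi+o(1)$ on the inner lips and $P=\Pi J^{-1}+o(1)$ on the outer lips. Also $J^{-1}E_{21}J=-E_{12}$. Extend the four segments to infinite rays, with trivial jump on the added parts. We have shown that, on the entire contour, the jump of $R$ is
\be
I+\Pi\,\sigma_3^N\,w\,\sigma_3^N\,\Pi^{-1}+o(1)\qquad\hbox{in }L^1(|d\zeta|)\cap L^\infty,
\ee
where $w$ is \eqref{w}, extended by zero.

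The contour is fixed in the $z$ plane, and the norm of $C_-$ is invariant under the change of variable \eqref{zeta}. So adding the arcs on which $w=0$ leaves $(1-C_w)^{-1}$ uniformly bounded. We may therefore apply the continuity of \eqref{Phi1}. With \eqref{model} and $1/\zeta=-it_N/(z+1)$, it gives
\[
R_1=-t_N\,\Pi\big(H\sigma_3+(-1)^N\mathsf v(0)J\big)\Pi^{-1}+o(t_N).
\]
By \eqref{Pi}, the oscillating term has no diagonal part, and $N(W_0-W_N)=\sqrt r\,t_NH(s)+o(t_N)$. This is \eqref{mainW}, and Theorem 3 is proved. \qed

\subsection{Examples}

In all the examples we assume $\kappa\ne1$.

\subsubsection*{Third-order transitions}

For a fixed spectrum with $\int d\tau_A/m^3<\infty$, \eqref{Psi} gives $\Psi(u)\sim cu^2$. With $t_N=(cN)^{-1/3}$ we get $\chi=u^2$ and $\cA={\rm Ai}$, so $F_\chi$ is the Tracy-Widom distribution. The behavior familiar from \cite{BDJ,BI} thus holds under the same moment condition as in Theorem 2(i), with no analyticity at $\alpha=\pi$.

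\subsubsection*{Continuous spectra}

Let the spectrum be fixed, with $\tau_A([0,m])\sim cm^\gamma$ and $1<\gamma<3$. Integration by parts and dominated convergence in \eqref{Psi} give $\Psi(u)\sim c_\gamma u^{\gamma-1}$, where $c_\gamma=\pi c\gamma/\sin\frac{\pi(\gamma-1)}2$. With $t_N=(c_\gamma N)^{-1/\gamma}$, the critical window in $y$ has width of order $N^{-(\gamma-1)/\gamma}$, and
\be
\chi(u)=u^{\gamma-1},\qquad \cA(x)=\frac1\pi\int_0^\infty\cos\left(xu+\frac{u^\gamma}{\gamma}\right)du .
\ee
Watson's lemma on $\Sigma_+$ gives $\cA(x)\sim-\pi^{-1}\Gamma(\gamma)\cos(\pi\gamma/2)\,x^{-\gamma-1}$. Hence, as $s\to+\infty$,
\be
1-F_\chi(s)\sim\Tr\,\cA_s^2\sim\frac{\Gamma(\gamma)^2\cos^2(\pi\gamma/2)}{2\pi^2\gamma(2\gamma+1)}\;s^{-2\gamma}.
\ee
These scaling functions therefore differ from one another, and from the Tracy-Widom law, even after an affine change of $s$.

\subsubsection*{A tower of flavors}

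Take $N$ quarks of type A with masses $(j/N)^{1/\gamma}$, $j=1,\dots,N$, where $1<\gamma<3$. Then (H) holds, with $\tau_A([0,m])=m^\gamma$ for $m\le1$. Put $t_N=N^{-1/\gamma}$ and $m_j=j^{1/\gamma}$. Since $\sum m_j^{-3}<\infty$, \eqref{Psi} gives
\be
\chi(u)=\sum_{j\ge1}\frac{2u^2}{m_j(m_j^2+u^2)},\qquad e^{iX(\zeta)}=\prod_{j\ge1}\frac{m_j-i\zeta}{m_j+i\zeta}\,e^{2i\zeta/m_j}.
\ee
This profile is unbounded. The product is analytic near $\zeta=0$, so $\cA$ and $1-F_\chi$ decay exponentially. The tower has the same planar free energy as its continuous limit, but a different scaling function: the critical window resolves the individual light flavors.

\section{The $\beta$ function}

Following \cite{GW,Russo}, one varies the lattice spacing at fixed string tension. Here we also keep $\tau_A$ and $\tau_B$ fixed. This gives $\beta=-2W\ln W/\partial_\lambda W$ wherever $W>0$. By \eqref{Wp}, in every phase and for every spectrum,
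\be
\beta=\frac{2\lambda^2}{r^2}\,W\ln W .
\ee

The Wilson loop is strictly increasing in $y$. It tends to $1$ as $y\to\infty$, because $G$ is bounded below, which forces $a+b\to2$ at the minimum. So $\beta$ is negative and continuous as long as $W>0$. It reaches zero at a finite coupling $\lambda^*>0$ if and only if $W<0$ at $y=0$, and $\lambda^*$ is then unique.

Suppose that $\tau_A=0$ and $\tau_B\ne0$. Then $G_a>0$ by \eqref{Ga}, so $a=-1$ at $y=0$, and \eqref{W} is negative there. The infrared fixed point found in \cite{Russo} for model B thus exists for every nonzero type B spectrum, however heavy the quarks. By symmetry, there is no such fixed point when all quarks are of type A.

\end{document}
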